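# Sharp Generalization Bounds for Algorithm Configurators with Greedy Gaussian Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model-based algorithm configurators choose parameters by local search on an acquisition function. Chen, Yao and Yin (NeurIPS 2025) bound their generalization error after replacing greedy search with a Metropolis chain, and their bound diverges in the greedy limit. We determine the worst-case error in that limit. Suppose the search starts at a uniform point of $[0,1]^n$ and makes $L$ Gaussian proposals of variance $\Delta\le1$ in every coordinate, reflected at the boundary. With $m$ instances and a bounded metric, the error is $O(\sqrt{\log L/(\Delta m)})$ for every surrogate, dimension and temperature. A variance-sensitive form of this bound has the constant $\coth(\pi^2\Delta/4)$ in place of $1/\Delta$. We show that this constant cannot be improved. A random forest configurator attains it on a smooth additive problem, once the dimension, sample, forest, initial design and search budget are large enough. For arbitrary acquisition functions and $L\ge\mathrm{poly}(1/\Delta)$, we also find the optimal rate in every dimension. Finally, the dimension-free bound fails if each proposal changes only one parameter.

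## 1 Introduction

The performance of a SAT or integer programming solver depends heavily on its parameters. *Algorithm configuration* (AC) selects them using instances $I_1,\dots,I_m$ sampled from a distribution $\mathcal D$. A model-based configurator such as SMAC [2] fits a random forest to the observed runs, forms an acquisition function, and optimizes that function by local search. Its *generalization error* is the difference between the performance of its output on the sample and on $\mathcal D$.

Chen, Yao and Yin [1] bound this error without assuming any structure in the configured algorithm. They first describe a greedy search, which adds $\mathcal N(0,\Delta I_n)$ noise to the current parameter and keeps the result if the acquisition value improves. Their analysis needs a mixing Markov chain, so they replace the greedy rule with a Metropolis rule at temperature $\tau>0$. This leads to the following question:

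*If the temperature is removed, how much can a model-based configurator overfit?*

We answer it with an upper bound and an example that attains its leading constant.

### 1.1 Limitations of previous work

**Uniform convergence.** Data-driven algorithm design [3, 4, 5] bounds the complexity of a given family of algorithms, and so requires structure in the performance metric. The problem-independent bounds of Liu et al. [6] require a finite parameter space or a Lipschitz metric.

**Temperature-dependent guarantees.** The bound of [1] contains a factor $\tau^{-1/2}$. It also contains a mixing term that exceeds one unless the number $L$ of search steps is exponential in $n$. With the experimental values of [1] ($n=4$, $\Delta=0.03$, $\tau=0.1$), more than $10^{32}$ steps are needed. Harel et al. [7] give a bound for any Markov process with a Gibbs stationary law. Applied to the Metropolis search, it yields $O(\sqrt{(1/\tau+\log m)/m})$ without mixing. Both bounds are vacuous for $\tau\le1/m$.

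**Adaptive data analysis.** Counting the possible sequences of accept/reject decisions [8] gives $O(\sqrt{L/m})$ at any temperature, which is vacuous for $L\ge m$. Logarithmic dependence on the number of rounds is known for the Ladder [9], which releases only sufficiently large improvements in empirical loss. It is also known for the *progressive analysts* of Zrnic and Hardt [10], whose entire internal state evolves by a contraction. The latter result is the closest in spirit to our upper bound. A configurator sees all runs and forgets none of them, so it satisfies neither restriction.

Table 1: Bounds for $L$ steps of Gaussian local search from a uniform start, up to constants.

| Reference | Generalization error | Greedy search | Proof technique |
|---|---|---|---|
| Chen et al. [1] | Grows as $\tau^{-1/2}$, needs mixing | No | Stability |
| Harel et al. [7] | $\sqrt{(1/\tau+\log m)/m}$ | No | PAC-Bayes |
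| Dwork et al. [8] | $\sqrt{L/m}$ | Yes | Description length |
| **This work (Theorems 4, 5)** | $\sqrt{\log L/(\Delta m)}$, tight for greedy search in high dimension | **Yes** | Hypercontractivity |

### 1.2 Our contributions

**Main results.** Let $K=\coth(\pi^2\Delta/4)$, which is about $4/(\pi^2\Delta)$ for small $\Delta$.

**Theorem 1** (Informally, Theorems 4 and 5). *Let $\tilde\theta$ be the output of $L$ steps of reflected Gaussian local search from a uniform start. Let $v$ be the variance of the metric at $\tilde\theta$. For any surrogate and any temperature, the generalization error is at most*

$$(1+o(1))\sqrt{\frac{2vK\log L}{m}}+O\left(\frac{K\log L}{m}\right)$$

*with high probability as $L\to\infty$. There is a problem on which a greedy random forest configurator attains the leading term, including its constant. This example needs $L\ge\mathrm{poly}(1/\Delta)$, $n,m\gg K\log L$, and a large enough forest and initial design.*

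Two further results describe the role of the dimension and of the neighborhood.

- Over all acquisition functions, and for $L\ge\mathrm{poly}(1/\Delta)$, the worst-case expected error in dimension $n$ is of order
$$\min\left\{1,\sqrt{\frac1m\left(\log L+n\log\Big(1+\frac{\log L}{n\Delta}\Big)\right)}\right\}$$
(Theorems 4 and 6).
- If each proposal changes a single coordinate, the same forest configurator has constant error in dimension $n=m$ after only $O(m/\Delta)$ steps (Theorem 7). With full proposals, constant error requires $e^{\Omega(\Delta m)}$ steps.

**Our techniques.** The upper bound uses only the randomness of the proposals. For a typical sample, the parameters that overfit form a set of tiny volume. We enlarge this set repeatedly, adding every point from which one proposal has a noticeable chance of entering it. Hypercontractivity shows that the volume at most doubles. Every entry into the enlarged set is then unlikely, whatever the configurator knows.

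The lower bound uses a continuous relative of the boosting attack [9]. The sampling noise of our metric lies in the slowest-decaying nonconstant eigenspace of the proposal kernel. We show that the forest learns this noise and that greedy search climbs it as far as the upper bound permits.

Several ingredients are borrowed. Deriving small-set expansion from hypercontractivity is standard [11], and the enlargement argument resembles bootstrap percolation on expanders [12]. Our search model is a continuous version of the mutation-based scheme in [13]; see [14] for related controlled walks on graphs. Lemma 11 is an additive drift argument [15]. Lemma 13 follows the idea, used in [16], that regression trees reduce the variation of an additive function within their cells.

### 1.3 Organization

Section 2 gives the formulation and the analytic background. Section 3 describes the configurators and states the results. Section 4 lists open questions. Appendix A contains technical lemmas, and Appendices B to D prove the theorems.

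## 2 Preliminaries

### 2.1 Problem formulation

**Notations.** We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{vol}$ is Lebesgue measure on $[0,1]^n$. All sets and functions are measurable.

**Algorithm configuration.** A problem consists of a distribution $\mathcal D$ and a metric $u(\theta,I)\in[0,1]$, where $\theta\in[0,1]^n$. The random seed of the configured algorithm is treated as part of $I$. For $S=(I_1,\dots,I_m)\sim\mathcal D^m$, let

$$l(\theta)=\mathbb E_I\,u(\theta,I),\qquad \hat l(\theta)=\frac1m\sum_{j=1}^m u(\theta,I_j),\qquad v(\theta)=\mathrm{Var}_I\,u(\theta,I).$$

### 2.2 Gaussian proposals and hypercontractivity

Fix $0<\Delta\le1$. A *proposal* from $\theta$ is $\mathrm{fold}(\theta+\sqrt\Delta Z)$ with $Z\sim\mathcal N(0,I_n)$. Here $\mathrm{fold}$ replaces each coordinate with its distance to the nearest even integer, that is, it reflects at the boundary. No boundary rule is specified in [1]. Reflection keeps the proposal symmetric, as their analysis requires.

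The transition operator $P_\Delta$ is self-adjoint on $L^2([0,1]^n)$. The functions $\prod_i\cos(\pi k_i\theta_i)$, for $k\in\mathbb Z_{\ge0}^n$, form an eigenbasis with eigenvalues $e^{-\pi^2\|k\|^2\Delta/2}$. We set

$$\rho=e^{-\pi^2\Delta/2},\qquad K=\frac{1+\rho}{1-\rho}=\coth\frac{\pi^2\Delta}{4},\qquad\text{so that}\qquad \frac{4}{\pi^2\Delta}\le K\le\frac2\Delta .$$

**Theorem 2** (Weissler [17]). *If $1<p\le q<\infty$ and $\rho^2\le(p-1)/(q-1)$, then $\|P_\Delta f\|_{L^q}\le\|f\|_{L^p}$ for all $f$.*

Weissler states this for the heat semigroup on the circle, with $\rho$ its first nontrivial eigenvalue. Restricting to even functions gives the case $n=1$. The inequality extends to all $n$ by the usual tensorization [11].

## 3 Generalization Guarantees and Lower Bounds

### 3.1 Model-based configurators

**Local search.** The search starts at a uniform point and makes $L$ proposals, each from its current point. A proposal that raises the acquisition value is accepted. One that lowers it by $t>0$ is accepted with probability $e^{-t/\tau}$. *Greedy* search is the case $\tau=0$, in which such a proposal is never accepted. Ties may be handled arbitrarily. Our $L$ is called $T_{\mathsf{MH}}$ in [1].

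The upper bound holds for a much larger class of procedures.

**Definition 3.** Random points $x_1,\dots,x_N$ form a *search of size $N$* if they are adapted to a filtration $(\mathcal F_k)$ such that:

- $S$ is $\mathcal F_0$-measurable;
- given $\mathcal F_{k-1}$, the point $x_k$ is either uniform or a proposal from some $x_j$ with $j<k$, and the choice among these options is $\mathcal F_{k-1}$-measurable.

The configurator of [1] outputs a point of its last local search. Placing all earlier events in $\mathcal F_0$ gives a search of size $L+1$, whatever the initial design and the number of iterations.

The definition also covers configurators that restart from the incumbent, race candidates, or output the incumbent, provided their initial design is i.i.d. uniform. In that case $N$ counts all points generated in the run. Discarding every proposal that needed reflection is allowed as well.

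**The forest configurator.** For lower bounds we use Algorithm 1 of [1], with the following choices.

- It evaluates $T_{\mathsf{init}}$ i.i.d. uniform parameters on all instances and then performs $T_{\mathsf{iter}}\ge1$ iterations.
- Each iteration grows an even number $Q$ of trees. Each tree uses all runs on its own fresh uniform subset of $b\le m$ instances ($b$ is $m_{\mathsf{bag}}$ in [1]).
- The trees follow the CART rule. A node takes the axis-parallel split that most reduces the squared error, whenever some split reduces it. A leaf predicts its mean response. The instance features in our example are constant, so only parameters are split.
- The predicted mean $\mu(\theta)$ is the average of the trees. The predicted variance is $\frac1Q\sum_{q\le Q/2}(\mathsf{Tree}_{2q-1}-\mathsf{Tree}_{2q})^2$. We enforce the assumption $\sigma\ge\sigma_{\min}$ of [1] by flooring this variance at $\sigma_{\min}^2$, where $0<\sigma_{\min}\le1$.
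- Local search is run on $\mathsf{EI}(\theta)=\mathbb E\max\{\hat l_{\mathsf{inc}}-\mu(\theta)-\sigma(\theta)Z,0\}$, where $Z\sim\mathcal N(0,1)$ and $\hat l_{\mathsf{inc}}$ is the best empirical loss so far. The final point of the search is then evaluated. The output $\tilde\theta$ is the final point of the last search.

**The cosine problem.** Let $a=\sigma_{\min}/2$ and $\chi(\theta)=(\cos\pi\theta_1,\dots,\cos\pi\theta_n)$. An instance is a uniformly random signed basis vector $I\in\{\pm e_1,\dots,\pm e_n\}$, and

$$u(\theta,I)=\tfrac12-a\langle I,\chi(\theta)\rangle .$$

Each instance depends on one parameter, smoothly and monotonically, and $l\equiv\frac12$.

### 3.2 The main theorems

Define $\Psi(\lambda)=\lambda+n\log\big(1+\frac{\lambda}{n\Delta}\big)$.

**Theorem 4** (Upper bound). *Consider any problem and any search of size $N$. Let $\delta\in(0,1)$ and $\lambda=\log(4N/\delta)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\theta\in\{x_1,\dots,x_N\}$:*

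$$|l(\theta)-\hat l(\theta)|\le\sqrt{\frac{2v(\theta)K\lambda}{m}}+\frac{K\lambda}{3m},\tag{1}$$

$$|l(\theta)-\hat l(\theta)|\le\sqrt{\frac{\min\{K\lambda,\,3\Psi(\lambda)\}}{2m}}.\tag{2}$$

**Theorem 5** (The constant $K$ is attained). *There is an absolute constant $C_0$, and for each $\eta\in(0,1)$ a constant $C=C(\eta)$, such that the following holds. Suppose that*

$$Qb\ge Cm,\qquad T_{\mathsf{init}}\ge(n+T_{\mathsf{iter}})\,m^{C_0b},\tag{3}$$

$$L\ge(2/\Delta)^C,\qquad \min\{n,m\}\ge CK\log L,\qquad 0\le\tau\le\frac{\sigma_{\min}}{CmL}.$$

*Then, with probability at least $1-\eta$, the output of the forest configurator on the cosine problem satisfies*

$$l(\tilde\theta)-\hat l(\tilde\theta)\ge(1-\eta)\,a\sqrt{\frac{K\log L}{m}}\qquad\text{and}\qquad 2v(\tilde\theta)\le(1+\eta)a^2 .$$

**Theorem 6** (Every dimension). *There is an absolute constant $C$ such that the following holds for all $n,m\ge1$ and $L\ge(2/\Delta)^C$. For some problem and some acquisition function computed from runs on $S$, the output of $L$ greedy steps satisfies*

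$$\mathbb E\,|l(\tilde\theta)-\hat l(\tilde\theta)|\gtrsim\min\left\{1,\sqrt{\Psi(\log L)/m}\right\}.$$

**Theorem 7** (Single-coordinate proposals). *Modify the greedy forest configurator so that each proposal perturbs only one uniformly chosen coordinate. There is an absolute constant $C$ such that, if (3) holds, $C\le n\le m$, $m\ge C/\Delta$ and $L\ge Cn/\Delta$, then on the cosine problem*

$$l(\tilde\theta)-\hat l(\tilde\theta)\gtrsim a\sqrt{n/m}$$

*with probability at least $1/2$.*

**Remark 8.** These theorems have the following consequences.

- Fix $\delta$ and $\sigma_{\min}$, and take $C$ large in Theorem 5. On the event in that theorem, the right side of (1) with $N=L+1$ is at most $(1+2\eta)a\sqrt{K\log L/m}$. Hence, for every $\Delta\le1$, the factor $K$ in the leading term of (1) cannot be replaced with a smaller number.
- The bound of [1] improves as $Q$ and $L$ grow. In the greedy regime, Theorem 5 holds for arbitrarily large $Q$, and the error it exhibits increases with $L$. Smoothness of the metric does not prevent this.
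- Since $\Psi$ is concave and increasing, integrating (2) bounds the expected error by $\sqrt{3\Psi(1+\log4N)/(2m)}$. So Theorem 6 is tight up to a constant factor.
- SMAC itself changes one parameter per move [2]. Theorem 7 treats the simplest search of this kind and shows that the choice of neighborhood can decide whether the configurator generalizes.

We outline the proof of Theorem 5 here. The details are in Appendix C.

*Proof sketch of Theorem 5.*

**Step 1: The forest learns the sampling noise.** Each tree approximates the average metric of its bag uniformly over the cube. After rescaling, the search therefore maximizes a close approximation of $F(\theta)=\sqrt2\langle\omega,\chi(\theta)\rangle$. Here $\omega$ is near $m^{-1/2}\sum_jI_j$, which has norm about one.

**Step 2: The search stays at typical points.** A proposal changes $F$ to $\rho F$ plus centered noise. The noise has variance about $1-\rho^2$, except at a set of points of tiny volume. The lemma behind the upper bound shows that the search avoids this set.

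**Step 3: The probability of an improvement.** At height $F=x$, an improvement needs noise above $(1-\rho)x$. This has probability about $\exp\big(-\frac{(1-\rho)^2x^2}{2(1-\rho^2)}\big)=e^{-x^2/(2K)}$.

**Step 4: Combining the estimates.** The search climbs until this probability is about $1/L$, which happens at $x\approx\sqrt{2K\log L}$. The generalization error there is about $ax/\sqrt{2m}$. □

## 4 Conclusion and Future Research

Gaussian proposals limit overfitting even when the search is greedy. In high dimension, $L$ adaptive proposals can overfit as much as a selection among $L^K$ independent candidates, and no more. A random forest configurator reaches this limit.

Some questions remain. Theorem 6 uses a purpose-built acquisition function, and we do not know whether forests attain its rate when $n\ll K\log L$. Theorem 5 uses a very low temperature and a large initial design, and we have not tried to optimize the exponent $C_0$. Theorem 4 assumes uniform starting points, so it does not cover a search started from a default configuration.

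## References

[1] Z. Chen, H. Yao, and X. Yin. Generalization bounds for model-based algorithm configuration. *NeurIPS*, 2025.

[2] F. Hutter, H. H. Hoos, and K. Leyton-Brown. Sequential model-based optimization for general algorithm configuration. *LION*, 2011.

[3] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46(3), 2017.

[4] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik. How much data is sufficient to learn high-performing algorithms? *STOC*, 2021.

[5] A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.

[6] S. Liu, K. Tang, Y. Lei, and X. Yao. On performance estimation in automatic algorithm configuration. *AAAI*, 2020.

[7] I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.

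[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

[9] A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.

[10] T. Zrnic and M. Hardt. Natural analysts in adaptive data analysis. *ICML*, 2019.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[12] A. Coja-Oghlan, U. Feige, M. Krivelevich, and D. Reichman. Contagious sets in expanders. *SODA*, 2015.

[13] D. Sudholt. A new method for lower bounds on the running time of evolutionary algorithms. arXiv:1109.1504, 2011.

[14] A. Georgakopoulos, J. Haslegrave, T. Sauerwald, and J. Sylvester. The power of two choices for random walks. arXiv:1911.05170, 2019.

[15] J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127(1), 2001.

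[16] E. Scornet, G. Biau, and J.-P. Vert. Consistency of random forests. *Annals of Statistics*, 43(4), 2015.

[17] F. B. Weissler. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *Journal of Functional Analysis*, 37, 1980.

[18] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Technical Lemmas

### A.1 Small sets are hard to reach

For $\varepsilon\in(0,1]$, define

$$\psi(\varepsilon)=\frac1\varepsilon\sup\{\langle\mathbf 1_{B'},P_\Delta\mathbf 1_B\rangle:\ \mathrm{vol}(B),\mathrm{vol}(B')\le\varepsilon\}.$$

The operator $P_\Delta$ is positive semidefinite and fixes constants. Thus $\langle\mathbf 1_B,P_\Delta\mathbf 1_B\rangle\ge\mathrm{vol}(B)^2$, and so $\psi(\varepsilon)\ge\varepsilon$.

**Lemma 9.** *We have $\psi(\varepsilon)\le\varepsilon^{1/K}$. For every $s\ge\Delta$, we also have $\psi(\varepsilon)\le\big(\varepsilon(1+s^{-1/2})^n\big)^{\Delta/s}$.*

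*Proof.* Apply Hölder's inequality and Theorem 2 with the conjugate exponents $p=1+\rho$ and $q=1+1/\rho$. This gives $\langle\mathbf 1_{B'},P_\Delta\mathbf 1_B\rangle\le\varepsilon^{2/(1+\rho)}=\varepsilon^{1+1/K}$.

For the second bound, the eigenfunction expansion shows that the kernel of $P_s$ is at most

$$\Big(1+2\sum_{k\ge1}e^{-\pi^2k^2s/2}\Big)^n\le(1+s^{-1/2})^n=:M.$$

Hölder's inequality in the eigenbasis gives

$$\langle\mathbf 1_B,P_\Delta\mathbf 1_B\rangle\le\langle\mathbf 1_B,P_s\mathbf 1_B\rangle^{\Delta/s}\langle\mathbf 1_B,\mathbf 1_B\rangle^{1-\Delta/s}\le\varepsilon(\varepsilon M)^{\Delta/s}.$$

The same holds for $B'$. The Cauchy–Schwarz inequality for the form $\langle\cdot,P_\Delta\cdot\rangle$ completes the proof. □

**Lemma 10.** *Let $A$ be a set determined by $\mathcal F_0$, with $\mathrm{vol}(A)\le\varepsilon\le1$. Given $\mathcal F_0$, a search of size $N$ meets $A$ with probability at most $2N\psi(\varepsilon)$.*

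*Proof.* Write $\psi=\psi(\varepsilon)$ and define

$$B_0=A,\qquad U_j=\{x:P_\Delta\mathbf 1_{B_j}(x)>2\psi\},\qquad B_{j+1}=A\cup U_j .$$

The sets $B_j$ increase with $j$. We show by induction that $\mathrm{vol}(B_j)\le2\varepsilon$.

Suppose this holds for $j$ but $\mathrm{vol}(U_j)\ge\varepsilon$. Choose $U\subseteq U_j$ of volume $\varepsilon$. The definition of $U_j$ gives $\langle\mathbf 1_U,P_\Delta\mathbf 1_{B_j}\rangle>2\psi\varepsilon$. On the other hand, $B_j$ splits into two sets of volume at most $\varepsilon$, so the same quantity is at most $2\psi\varepsilon$. This contradiction shows that $\mathrm{vol}(U_j)<\varepsilon$, and the induction is complete.

Let $B=\bigcup_jB_j$. Then $\mathrm{vol}(B)\le2\varepsilon\le2\psi$. For $x\notin B$, we have $P_\Delta\mathbf 1_B(x)=\lim_jP_\Delta\mathbf 1_{B_j}(x)\le2\psi$. Thus, if $x_1,\dots,x_{k-1}\notin B$, the conditional probability that $x_k\in B$ is at most $2\psi$ under either option of Definition 3. Summing over $k$ proves the claim, since $A\subseteq B$. □

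### A.2 Progress of local search

**Lemma 11.** *Let $y_0,\dots,y_L$ be the states of a local search with any proposal kernel, and let $H$ be a real function. Suppose that proposals raising $H$ are always accepted, and that proposals lowering $H$ by $t>0$ are accepted with probability at most $e^{-t/\tau'}$ (never, if $\tau'=0$). Let $E$ be a set, $h\in\mathbb R$, and $0<\zeta\le R$. Suppose that every $y\notin E$ satisfies:*

- *$H(y)\ge h-R$;*
- *if $H(y)<h$, then a proposal from $y$ raises $H$ by at least $\zeta$ with probability at least $p$.*

*Then, except with probability at most*

$$\Pr[\exists k:y_k\in E]+\frac{L\tau'}{\zeta}+\frac{3R}{\zeta pL},$$

*we have $y_L\notin E$ and $H(y_L)\ge h-\zeta$.*

*Proof.* Let $D_k$ be the sum of all decreases of $H$ in the first $k$ steps. Since $te^{-t/\tau'}\le\tau'$, Markov's inequality gives $\Pr[D_L>\zeta]\le L\tau'/\zeta$.

Let $\nu$ be the first $k$ such that $y_k\in E$, $H(y_k)\ge h$, $D_k>\zeta$, or $k=L$. Call a step successful if it raises $H$ by at least $\zeta$. At most $R/\zeta+1$ of the first $\nu-1$ steps are successful, so at most $3R/\zeta$ of the first $\nu$ steps are. Each of these steps succeeds with conditional probability at least $p$. Therefore $p\,\mathbb E\nu\le3R/\zeta$, and $\Pr[\nu=L]\le3R/(\zeta pL)$.

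If $\nu<L$, $D_L\le\zeta$ and the search avoids $E$, then $H(y_\nu)\ge h$. It follows that $H(y_L)\ge h-\zeta$. □

We estimate $p$ with Kolmogorov's converse exponential inequality.

**Theorem 12** ([18, Lemma 8.1]). *For every $\varepsilon>0$ there are $k_\varepsilon,c_\varepsilon>0$ with the following property. Let $Y_i$ be finitely many independent centered variables with $|Y_i|\le M$ and total variance $s^2>0$. If $t\ge k_\varepsilon s$ and $tM\le c_\varepsilon s^2$, then*

$$\Pr\Big[\sum_iY_i>t\Big]\ge\exp\big(-(1+\varepsilon)t^2/(2s^2)\big).$$

### A.3 Uniform accuracy of regression trees

A finite design has *discrepancy* at most $\gamma$ if, for every axis-parallel box, the fraction of design points in the box is within $\gamma$ of its volume.

**Lemma 13.** *There is an absolute constant $C_1$ such that the following holds. Let $f(\theta)=\sum_ic_i\cos\pi\theta_i$, where $\sum_i|c_i|\le1$ and at most $b$ coefficients are nonzero. Let $0<\alpha\le1/2$. A CART tree fitted to the values of $f$ on a design of discrepancy $\gamma\le(\alpha/b)^{C_1b}$ is within $\alpha$ of $f$ everywhere.*

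*Proof.* For a box $B$, let $o_i$ be the oscillation (supremum minus infimum) of $c_i\cos\pi\theta_i$ on $B$. Put $o_*=\max_io_i$. The oscillation of $f$ on $B$ is $o(B)=\sum_io_i\le bo_*$.

We use one property of the cosine. Within any interval of $[0,1]$, a subinterval of relative length $p$ carries at least a fraction $p^2$ of the oscillation. Indeed, the subinterval is the image of the interval under $t\mapsto pt+(1-p)t_0$, for some $t_0$ in the interval. The function $\varphi(t)=\sin\pi t$ is concave and nonnegative, so $\varphi(pt+(1-p)t_0)\ge p\varphi(t)$. Integrating gives the claim.

*Population gains.* Suppose a split divides $B$ into $B'$ and $B''$, with $p=\mathrm{vol}(B')/\mathrm{vol}(B)$. Define its gain as $G=p(1-p)(f_{B'}-f_{B''})^2$, where subscripts denote uniform averages. A split on coordinate $i$ has $G\le p(1-p)o_i^2$. Now bisect a coordinate with $o_i=o_*$. Corresponding points of the two halves differ in value by at least $o_*/4$, always with the same sign. This split therefore has $G\ge o_*^2/64$.

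*Empirical gains.* Define $\hat p$ and $\hat G$ in the same way from the design points, with $\hat G=0$ if one side is empty. CART maximizes $\hat G$. Note that

$$\cos\pi t=\frac12\int_{-1}^1\big(\mathbf 1[\cos\pi t>z]-\mathbf 1[\cos\pi t\le z]\big)\,dz .$$

Hence the empirical and true integrals of $f$ over any box differ by at most $2\gamma$. On a box of volume $V\ge2\gamma$, the empirical and true averages of $f$ then differ by at most $6\gamma/V$.

Let $\kappa=\sqrt{\gamma/\mathrm{vol}(B)}$ and assume $\kappa\le1/2$. Then $|\hat p-p|\le4\kappa^2$. If $\min\{p,1-p\}\le\kappa$, both gains lie in $[0,12\kappa]$. Otherwise both child averages are accurate to within $6\kappa$. In either case, $|\hat G-G|\le20\kappa$.

*One split.* Suppose that $o(B)>\alpha$ and $\kappa\le\alpha^2/(5120b^2)$. Then $40\kappa\le o_*^2/128$. So the node is split, and the chosen split has $G\ge o_*^2/128$. This forces $\min\{p,1-p\}\ge2^{-7}$ and $o_i\ge o_*/8$. Each child has volume at least $2^{-7}\mathrm{vol}(B)$ and oscillation at most

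$$o(B)-2^{-14}o_i\le(1-2^{-17}/b)\,o(B).$$

*Iteration.* The root has oscillation at most $2$. Let $D=\lceil2^{17}b\log(2/\alpha)\rceil$. For $C_1$ large enough, the condition on $\kappa$ holds for every box of volume at least $2^{-7D}$. Thus every path from the root reaches a node $B$ with $o(B)\le\alpha$ within $D$ splits. Every prediction below that node is an average of values of $f$ on $B$. □

## B Proof of Theorem 4

For $z>0$, let $A_S$ be the set of $\theta$ with $|l(\theta)-\hat l(\theta)|>\sqrt{2v(\theta)z/m}+z/(3m)$. Bernstein's inequality and Fubini's theorem give $\mathbb E\,\mathrm{vol}(A_S)\le2e^{-z}$. By Lemmas 9 and 10 and Jensen's inequality, the search meets $A_S$ with probability at most

$$2N\,\mathbb E\big[\mathrm{vol}(A_S)^{1/K}\big]\le4Ne^{-z/K}.$$

Taking $z=K\lambda$ proves (1).

For (2), define $A_S$ with the threshold $\sqrt{z/(2m)}$ instead. Hoeffding's inequality gives the same bound on $\mathbb E\,\mathrm{vol}(A_S)$, so $z=K\lambda$ is again sufficient. It remains to show that $z=3\Psi(\lambda)$ is also sufficient.

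If $n\Delta\ge\lambda$, then $\Psi(\lambda)\ge(\log2)\lambda/\Delta$. Hence $K\lambda\le3\Psi(\lambda)$, and we are done.

If $n\Delta<\lambda$, use the second part of Lemma 9 with $s=\Delta(1+n/\lambda)$. The probability of meeting $A_S$ is at most $4N\big(e^{-z}(1+s^{-1/2})^n\big)^{\Delta/s}$. This equals $\delta$ when

$$z=\lambda+n+n\log(1+s^{-1/2}).$$

We have $s^{-1/2}\le\sqrt{\lambda/(n\Delta)}\le\lambda/(n\Delta)$ and $\log(1+\lambda/(n\Delta))\ge\log2$. Hence this $z$ is at most $3\Psi(\lambda)$. □

## C Proof of Theorem 5

### C.1 Step 0: Notation

Let $\varepsilon=\eta/100$, and take $C$ sufficiently large in terms of $\varepsilon$. Put

$$\Lambda=K\log L,\qquad x=\sqrt{2\Lambda},\qquad\zeta=\varepsilon(1-\rho)x .$$

The definition of $K$, together with $1-\rho\ge1/K$ and $m\ge K$, gives

$$(1-\rho)^2x^2=2(1-\rho^2)\log L,\qquad\zeta\ge\varepsilon/\sqrt m.\tag{4}$$

Let $\bar I_q\in\mathbb R^n$ be the average of the instances in the $q$-th bag of the last forest. Define

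$$w=\frac1{\sqrt m}\sum_{j=1}^mI_j,\qquad\omega=\frac{\sqrt m}{Q}\sum_{q=1}^Q\bar I_q .$$

For the cosine problem,

$$l(\theta)-\hat l(\theta)=\frac{a}{\sqrt m}\langle w,\chi(\theta)\rangle,\qquad2v(\theta)=a^2\Big(1+\frac1n\sum_i\cos2\pi\theta_i\Big).\tag{5}$$

Finally, with $\mu$ the mean prediction of the last forest, let

$$F(\theta)=\sqrt2\langle\omega,\chi(\theta)\rangle,\qquad H(\theta)=\frac{\sqrt{2m}}{a}\Big(\frac12-\mu(\theta)\Big).$$

### C.2 Step 1: The forest learns the sampling noise

**Lemma 14.** *Suppose that $\min\{n,m\}\ge2/\varepsilon^3$ and that (3) holds with $C\ge1/\varepsilon^3$. With probability at least $1-4\varepsilon$,*

$$\big|\|w\|-1\big|\le\varepsilon,\qquad\|w\|_4^4\le\frac{4}{\varepsilon\min\{n,m\}},\qquad\|\omega-w\|\le\varepsilon,\qquad\sup_\theta|H-F|\le\sqrt2\,m^{-3/2}.$$

*Moreover, the last local search satisfies the acceptance condition of Lemma 11 for $H$, with $\tau'=7\tau\sqrt{2m}/a$. Neither statement depends on the proposal kernel.*

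*Proof.* We have $\|w\|^2=1+\frac2m\sum_{j<k}\langle I_j,I_k\rangle$. The summands are centered and uncorrelated, with variance $1/n$. Thus $\mathrm{Var}\,\|w\|^2\le2/n$. Expanding fourth powers gives $\mathbb E\|w\|_4^4\le1/m+3/n$.

Given $S$, the vectors $\bar I_q$ are independent, with mean $w/\sqrt m$ and total variance at most $1/b$. Thus $\mathbb E\|\omega-w\|^2\le m/(Qb)$. By the Chebyshev and Markov inequalities, each of the first three bounds fails with probability at most $\varepsilon$.

Boxes have VC dimension $2n$, so the initial design has expected discrepancy $O(\sqrt{n/T_{\mathsf{init}}})$ [19, Section 8.3]. The later points add at most $T_{\mathsf{iter}}/T_{\mathsf{init}}$, wherever they lie. For $C_0$ large, the final design therefore has discrepancy at most $m^{-3C_1b}$ with probability at least $1-1/m\ge1-\varepsilon$.

Every design point has one run for each instance in a bag. So tree $q$ has the same splits and predictions as a tree fitted to the bag average $\frac12-a\langle\bar I_q,\chi\rangle$. CART commutes with affine changes of the response. Lemma 13 with $\alpha=m^{-2}$ now shows that every tree is within $am^{-2}$ of its bag average. Averaging over the trees gives the fourth bound.

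All tree predictions and $\hat l_{\mathsf{inc}}$ lie in $[\frac12-a,\frac12+a]$. The predicted variance before flooring is at most $2a^2<\sigma_{\min}^2$, so $\sigma\equiv\sigma_{\min}$. Hence $\mathsf{EI}$ depends on $\theta$ only through $\mu$. With $\Phi$ the standard normal distribution function,

$$-\frac{\partial\,\mathsf{EI}}{\partial\mu}=\Phi\Big(\frac{\hat l_{\mathsf{inc}}-\mu}{\sigma_{\min}}\Big)\ge\Phi(-1)>\frac17 .$$

This gives the acceptance condition. □

We now condition on everything before the last local search and assume the four bounds of Lemma 14. By (4), $|H-F|\le\zeta$ everywhere.

### C.3 Step 2: The search stays at typical points

We first separate the large entries of $\omega$. Let

$$\beta=\frac{\min\{\varepsilon,c_\varepsilon\}}{8\sqrt\Lambda},\qquad J=\{i:|\omega_i|>\beta\}.$$

For $i\in J$, either $|w_i|\ge|\omega_i|/2>\beta/2$ or $|\omega_i-w_i|\ge|\omega_i|/2$. Since $\min\{n,m\}\ge C\Lambda$, it follows that

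$$\sum_{i\in J}\omega_i^2\le\frac{16\|w\|_4^4}{\beta^2}+4\|\omega-w\|^2\le5\varepsilon^2.\tag{6}$$

For $c\in\mathbb R^n$ and $k\in\{1,2\}$, Hoeffding's inequality gives

$$\mathrm{vol}\Big\{\theta:\Big|\sum_ic_i\cos k\pi\theta_i\Big|>2\sqrt\Lambda\,\|c\|\Big\}\le2e^{-2\Lambda}.$$

Let $E$ be the union of four such sets. For $k=1$ we take $c=\omega$ and $c=\omega-w$. For $k=2$ we take $c=(\omega_i^2\mathbf 1[i\notin J])_i$ and $c=(1/n,\dots,1/n)$. Every $y\notin E$ satisfies

$$|F(y)|\le2x\|\omega\|,\qquad\big|F(y)-\sqrt2\langle w,\chi(y)\rangle\big|\le2\varepsilon x,\tag{7}$$

$$\Big|\sum_{i\notin J}\omega_i^2\cos2\pi y_i\Big|\le\varepsilon,\qquad\Big|\frac1n\sum_i\cos2\pi y_i\Big|\le\varepsilon.\tag{8}$$

In (8) we used $2\sqrt\Lambda\,\beta\|\omega\|\le\varepsilon$ and $2\sqrt{\Lambda/n}\le\varepsilon$. By Lemmas 9 and 10, the search meets $E$ with probability at most

$$2(L+1)\big(8e^{-2\Lambda}\big)^{1/K}\le32/L\le\varepsilon .$$

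### C.4 Step 3: The probability of an improvement

Let $h=(1-11\varepsilon)x$.

**Lemma 15.** *If $y\notin E$ and $H(y)<h$, then a proposal $y'$ from $y$ satisfies $H(y')\ge H(y)+\zeta$ with probability at least $\frac12L^{-1+5\varepsilon}$.*

*Proof.* Folding does not change $\cos\pi\theta_i$. We can therefore write $F(y')-\rho F(y)=\sum_iY_i$, where

$$Y_i=\sqrt2\,\omega_i\big(\cos(\pi y_i+\pi\sqrt\Delta Z_i)-\rho\cos\pi y_i\big).$$

The $Y_i$ are independent and centered. Since $\mathbb E\cos2\pi y_i'=\rho^4\cos2\pi y_i$, we get

$$\mathrm{Var}\,Y_i=(1-\rho^2)\,\omega_i^2\,(1-\rho^2\cos2\pi y_i).$$

By (6) and (4), the sum over $J$ has variance at most $10\varepsilon^2(1-\rho^2)=5\zeta^2/\log L$. By Chebyshev's inequality, this sum is at least $-\zeta$ with probability at least $1/2$.

Let $s^2$ be the variance of the sum over $i\notin J$. By (6), (8) and $\big|\|\omega\|-1\big|\le2\varepsilon$,

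$$(1-6\varepsilon)(1-\rho^2)\le s^2\le2(1-\rho^2).$$

We apply Theorem 12 with $t=(1-6\varepsilon)(1-\rho)x$ and $M=2\sqrt2\beta$. Its first condition holds because $t^2/s^2\ge(1-6\varepsilon)^2\log L$ and $L$ is large. Its second condition holds because $tM\le4(1-\rho)\beta\sqrt\Lambda\le c_\varepsilon(1-\rho)/2\le c_\varepsilon s^2$. By (4), $t^2/(2s^2)\le(1-6\varepsilon)\log L$. Therefore

$$\Pr\Big[\sum_{i\notin J}Y_i>t\Big]\ge L^{-(1+\varepsilon)(1-6\varepsilon)}\ge L^{-1+5\varepsilon}.$$

The two events are independent. When both occur, the bound $F(y)\le h+\zeta$ gives

$$F(y')-F(y)\ge t-\zeta-(1-\rho)(h+\zeta)\ge3\zeta .$$

Since $|H-F|\le\zeta$, the claim follows. □

### C.5 Step 4: Combining the estimates

*Proof of Theorem 5.* By (7), $H\ge-3x$ outside $E$. We apply Lemma 11 with $R=4x$ and $p=\frac12L^{-1+5\varepsilon}$. Its first error term is at most $\varepsilon$ by Step 2. By (4), $K\le2/\Delta$, and the assumptions on $\tau$ and $L$, the other two satisfy

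$$\frac{L\tau'}{\zeta}\le\frac{10\,mL\tau}{a\varepsilon}\le\varepsilon,\qquad\frac{3R}{\zeta pL}\le\frac{24K}{\varepsilon L^{5\varepsilon}}\le\varepsilon .$$

Including the failure probability of Lemma 14, we obtain $\tilde\theta\notin E$ and $H(\tilde\theta)\ge h-\zeta$ with probability at least $1-7\varepsilon$. On this event, $F(\tilde\theta)\ge(1-13\varepsilon)x$. Equations (5) and (7) give

$$l(\tilde\theta)-\hat l(\tilde\theta)\ge\frac{a}{\sqrt{2m}}(1-15\varepsilon)x=(1-15\varepsilon)\,a\sqrt{\frac{K\log L}{m}} .$$

Equations (5) and (8) give $2v(\tilde\theta)\le(1+\varepsilon)a^2$. □

## D Proofs of Theorems 6 and 7

### D.1 Every dimension

*Proof of Theorem 6.* Let $\lambda=\log L$. We describe a construction with parameters $k\le n$ and $r>0$, and then choose these parameters in two ways.

**Construction.** Let $z_1,\dots,z_M$ be a maximal subset of $[0,1]^k$ with pairwise distances at least $2r\sqrt k$. The balls of this radius around the points cover the cube, and each has volume at most $(2r\sqrt{2\pi e})^k$. Thus $M\ge(9r)^{-k}$.

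An instance is a uniform string in $\{0,1\}^M$. The metric $u(\theta,I)$ is the bit indexed by the center nearest to $\theta_{[k]}=(\theta_1,\dots,\theta_k)$, with ties broken by index. Then $l\equiv\frac12$. The configurator evaluates the centers, finds an empirically best center $z_*$, and uses the acquisition function $H(\theta)=-\|\theta_{[k]}-z_*\|$.

For $M\ge2$, the standard estimate for the minimum of $M$ independent binomial variables gives

$$\mathbb E\big[\tfrac12-\hat l(z_*)\big]\gtrsim\min\{1,\sqrt{\log M/m}\}.$$

It therefore suffices to choose $k$ and $r$ with two properties. First, $\log M\gtrsim\Psi(\lambda)$. Second, for every $S$, the search ends at distance less than $r\sqrt k$ from $z_*$ with probability at least $1/2$. Folding never increases the distance to a point of the cube, so we may ignore it when bounding the probability of an improvement from below. We use Lemma 11 with $E=\emptyset$ and $\tau'=0$.

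**First choice.** Let $k=1$ and $r=L^{-1/4}\le\sqrt\Delta$. At distance greater than $r/2$, a step toward $z_*$ of length in $[r/4,r/2]$ has probability $\gtrsim r$. With $h=-r/2$, $\zeta=r/4$ and $R=1$, Lemma 11 has failure probability $O(L^{-1/2})$. Here $\log M\gtrsim\lambda$.

Let $\Delta_0$ be a small absolute constant. Since $\Psi(\lambda)\le\lambda(1+1/\Delta)$, the first choice proves the theorem when $\Delta\ge\Delta_0$.

**Second choice.** Assume $\Delta<\Delta_0$, and let

$$k=\min\{n,\lfloor\Delta_0\lambda/\Delta\rfloor\},\qquad g=\frac1{\Delta(1+k/\lambda)}\ge\frac1{2\Delta_0},\qquad r^2=\frac{512}{g}.$$

Set $D_0=r\sqrt k/2$ and $d=4k\Delta/D_0$. Then $d\le D_0/32$, and

$$\frac{d^2}{\Delta}=\frac{k\lambda}{8(k+\lambda)}\in\Big[\frac1{16},\frac\lambda8\Big].$$

Suppose the current distance is $D>D_0$. The component of the step toward $z_*$ lies in $[d,2d]$ with probability at least $\frac{d}{\sqrt{2\pi\Delta}}e^{-2d^2/\Delta}\gtrsim L^{-1/4}$. Independently, the orthogonal component in $\mathbb R^k$ has squared length at most $2k\Delta=dD_0/2$ with probability at least $1/2$. When both events occur, the new squared distance is at most

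$$(D-d)^2+dD_0/2\le D^2-Dd\le(D-d/2)^2 .$$

Apply Lemma 11 with $h=-D_0$, $\zeta=d/2$ and $R=\sqrt k$. Since $R/\zeta=r/(4\Delta)\le1/\Delta$, the failure probability is $O(L^{-3/4}/\Delta)\le1/2$. Otherwise the final distance is at most $D_0+d/2<r\sqrt k$.

For $\Delta_0$ small, $1/(9r)\ge(1+g)^{1/4}$, so $\log M\ge\frac k4\log(1+g)$. If $k<n$, then $\log M\gtrsim k\gtrsim\lambda/\Delta\gtrsim\Psi(\lambda)$. If $k=n$, then $\lambda/(n\Delta)=g(1+\lambda/n)$, and so

$$\Psi(\lambda)\le\lambda+n\log(1+g)+n\log(1+\lambda/n)\le2\lambda+4\log M .$$

In both cases, one of the two choices has $\log M\gtrsim\Psi(\lambda)$. □

### D.2 Single-coordinate proposals

*Proof of Theorem 7.* Define $w$, $\omega$, $F$ and $H$ as in Appendix C.1. Assume the conclusions of Lemma 14 with $\varepsilon=10^{-4}$. Hölder's inequality gives $\|w\|_1\ge\|w\|^3/\|w\|_4^2\ge49\varepsilon\sqrt n$. Also $\|\omega-w\|_1\le\varepsilon\sqrt n$, so $\|\omega\|_1\ge48\varepsilon\sqrt n$.

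Consider a point $y$ with $\langle\omega,\chi(y)\rangle<\|\omega\|_1/2$. Choose $\phi_i\in[0,\pi]$ with $\omega_i\cos\pi y_i=|\omega_i|\cos\phi_i$. Then $\sum_i|\omega_i|(1-\cos\phi_i)>\|\omega\|_1/2$. Let

$$U=\Big\{i:\ |\omega_i|\ge\frac{\|\omega\|_1}{16n},\quad1-\cos\phi_i\ge\frac18\Big\}.$$

The indices outside $U$ contribute at most $\|\omega\|_1/4$ to the last sum. Hence $\sum_{i\in U}|\omega_i|\ge\|\omega\|_1/8$, and the Cauchy–Schwarz inequality gives $|U|\gtrsim n$.

Every $i\in U$ has $\phi_i\ge1/2$. A proposal on coordinate $i$ replaces $\cos\phi_i$ with $\cos(\phi_i+\pi\sqrt\Delta Z)$ for a standard normal $Z$. With constant probability, it lowers the angle by an amount in $[\sqrt\Delta/8,\sqrt\Delta/4]$. This raises the cosine by at least $1-\cos(\sqrt\Delta/8)\gtrsim\Delta$.

So, with probability $p\gtrsim1$, a proposal from $y$ raises $F$ by at least $3\zeta$, where now $\zeta=c\Delta/\sqrt n$ for a small absolute constant $c$. Since $n\le m$ and $m\ge C/\Delta$, Lemma 14 gives $|H-F|\le\zeta$.

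Apply Lemma 11 with $E=\emptyset$, $\tau'=0$, $h=\|\omega\|_1/\sqrt2-\zeta$ and $R=3\sqrt n$. The failure probability is $O(n/(\Delta L))\le1/4$. Otherwise $F(\tilde\theta)\ge\|\omega\|_1/\sqrt2-3\zeta$, which gives $\langle\omega,\chi(\tilde\theta)\rangle\ge\|\omega\|_1/3$. It follows that

$$\langle w,\chi(\tilde\theta)\rangle\ge\|\omega\|_1/3-\|\omega-w\|_1\ge15\varepsilon\sqrt n .$$

Equation (5) completes the proof. □
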